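\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hm}{\hat\mu}
\newcommand{\hD}{\hat\Delta}
\newcommand{\uT}{\underline{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Top-Two Expected Improvement to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-two expected improvement (TTEI) is a simple sampling rule for Gaussian best-arm identification. Qin, Klabjan and Russo showed that its sampling proportions become $\epsilon$-accurate in finite expected time. We show that this time has exact order $\epsilon^{-2}$ in every moment. We also show that the sample counts stay within a distance of order one of the allocation that is optimal for the current estimates. Both statements hold as well for a version of the rule with no tuning parameter. Paired with a new stopping threshold, that version finds the best arm with error probability at most $\delta$ using at most
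$(\log\frac1\delta+\frac12\log\log\frac1\delta)/\Gamma^*+O(1)$
samples in expectation, where $\Gamma^*$ is the usual complexity measure. A new lower bound matches this on average over any compact set of instances of positive volume. Together the two bounds determine the sample complexity of the problem up to an additive constant.
\end{abstract}

\section{Introduction}

In best-arm identification, an experimenter measures $k$ noisy arms one at a time and tries to find the arm with the largest mean. Expected improvement (EI) \cite{JSW} does poorly at this task because it rarely measures arms that look inferior. Qin, Klabjan and Russo \cite{QKR} repaired it using the top-two principle of Russo \cite{Russo}. Their rule, TTEI, measures a leader with probability $\beta$ and a challenger otherwise. Their main theorem says that, when all means are distinct, the estimates and sampling proportions become $\epsilon$-accurate after a time with finite mean. If $\beta$ is tuned to the instance, this essentially gives the optimal first-order sample complexity $L/\Gamma^*$ of Garivier and Kaufmann \cite{GK}. Here and below $L=\log(1/\delta)$.

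That theorem gives no rate of convergence, so it does not say how many samples are wasted beyond the first-order term. In this paper we find the rate. We then show that, for a tuning-free version of TTEI, the waste stays bounded as $\delta\to0$.

\paragraph{Further related literature.}
Convergence in finite expected time was extended to other top-two rules in \cite{Shang,Jourdan}. Chen and Ryzhov \cite{CR} replaced the coin of TTEI by a balance condition and proved almost sure convergence to the optimal proportions. Tuning-free top-two rules with first-order optimal sample complexity appear in \cite{You,BJA}.

The closest quantitative result is due to Bandyopadhyay, Juneja and Agrawal \cite{BJA}, who treat exponential families. With an exploration exponent $a\in(0,1)$, their proportions converge at rate $n^{-3a/8}$, and their sample complexity has remainder $O(L^{1-3a/8})$. For Bernoulli arms and fixed $\beta$, Nguyen and Dam \cite{ND} obtain the remainder $O(\sqrt{L\log L})$. Other finite-confidence bounds are in \cite{DKM,BGK,JD}. For general $k$, every bound we know with the optimal leading constant has a remainder of order at least $\sqrt L$, while the standard lower bound is $L/\Gamma^*-O(1)$.

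Optimality up to a bounded number of samples is classical in two simpler problems. Pollak \cite{Pollak} established it for mixture tests on a single data stream, where a term $\frac12\log L$ also appears. Keener \cite{Keener} and Lalley and Lorden \cite{LL} studied it for sequential design with finitely many parameter values. Best-arm identification combines adaptive design with a continuum of instances and of alternatives.

Our proofs borrow several ideas. These are the method of mixtures \cite{RS,KK}, the comparison of a test statistic with a random walk \cite{LS}, and the comparison of arms at the times they were last measured \cite{CR,BJA}. The form of our lower bound, which allows a small set of exceptional instances, follows Rissanen \cite{Rissanen}.

\subsection{Main Contributions}
\begin{description}
\item[Theoretical:] Theorem \ref{thm:main} sharpens the main theorem of \cite{QKR} to the optimal rate and bounds the tracking error uniformly in time. Theorem \ref{thm:post} finds the best possible expected posterior log-error up to a constant. Theorems \ref{thm:lower} and \ref{thm:upper} do the same for the expected sample size.
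\item[Algorithmic:] The tuning-free sampling rule is essentially that of \cite{CR}, and only its analysis is new. The stopping rule is new. It is valid under every sampling rule, and its threshold is $L+\frac12\log L+O(1)$ when the sample size is of order $L$ and the allocation is close to optimal.
\end{description}

\section{Problem Formulation}

There are $k\ge2$ arms, and arm $i$ gives independent $N(\mu_i,1)$ rewards. Any common known variance reduces to this case by scaling. Let $\Theta_i=\{\theta\in\mathbb R^k:\theta_i>\max_{j\ne i}\theta_j\}$ and $\Theta=\bigcup_i\Theta_i$. Unless stated otherwise, the true mean vector $\mu$ lies in $\Theta_1$. Its gaps $\Delta_j=\mu_1-\mu_j$, $j\ne1$, have minimum $\Delta_{\min}$ and maximum $\Delta_{\max}$. Suboptimal arms may be tied. We write $\|\cdot\|$ for the maximum norm.

\paragraph{Prior and Posterior Distributions.}
Let $I_n$ be the $n$th arm measured, $Y_n$ its reward, and $\F_n$ the history of the first $n$ measurements. Among these, arm $i$ has count $T_{n,i}$ and empirical mean $\hm_{n,i}$. Put $\uT_n=\min_iT_{n,i}$. As in the analysis of \cite{QKR}, the prior is flat. The posterior $\Pi_n$ is then the product of the laws $N(\hm_{n,i},1/T_{n,i})$, where an unmeasured arm has mean $0$ and infinite variance. Let $\alpha_{n,1}=\Pi_n(\Theta_1)$.

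\paragraph{Two notions of second-order optimality.}
The first goal is to maximize $\E[-\log(1-\alpha_{n,1})]$ up to a term bounded in $n$.

The second goal concerns procedures made of a sampling rule, a stopping time $\tau$ and a decision $\hat i$. All three may be randomized and may depend on $\delta$. A procedure is \emph{$\delta$-correct} if $\Prob_\theta(\tau<\infty,\ \hat i\ne i)\le\delta$ for all $i$ and all $\theta\in\Theta_i$. We want to minimize $\E_\mu[\tau]$ up to a term bounded in $\delta$. Throughout,
\[
0<\delta\le 1/e,\qquad L=\log(1/\delta),\qquad b=L+\tfrac12\log L .
\]

\section{Sampling Rules}

Define the improvement measures
\[
v_{n,i}=\E_{\theta\sim\Pi_n}\big[(\theta_i-\max_l\hm_{n,l})^+\big],\qquad
v_{n,i,j}=\E_{\theta\sim\Pi_n}\big[(\theta_i-\theta_j)^+\big].
\]
The \emph{leader} is $I^{(1)}_n=\argmax_iv_{n,i}$ and the \emph{challenger} is $I_n^{(2)}=\argmax_iv_{n,i,I_n^{(1)}}$.

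\paragraph{Top-Two Expected Improvement \cite{QKR}.}
TTEI with parameter $\beta\in(0,1)$ draws an independent Bernoulli$(\beta)$ variable $B_{n+1}$. It measures the leader if $B_{n+1}=1$ and the challenger otherwise.

\paragraph{Balanced Top-Two Expected Improvement.}
If $\uT_n\le\sqrt n$, BTTEI measures an arm with the smallest count, and we call the step \emph{forced}. Otherwise it measures the leader if
\[
T_{n,I_n^{(1)}}^2\le\sum_{i\ne I_n^{(1)}}T_{n,i}^2,
\]
and the challenger if not. This test is from \cite{CR}, and forced steps are used as in \cite{GK,BJA}.

\section{Rate of Convergence to the Optimal Proportions}

We first recall the optimal proportions \cite{GJ,GK,Russo}. Let $\theta\in\Theta_i$. For $0<y<\min_{j\ne i}(\theta_i-\theta_j)^2$ and $j\neq i$, put
\begin{equation}\label{eq:w}
u_j=\frac{y}{(\theta_i-\theta_j)^2},\qquad x_j=\frac{u_j}{1-u_j},\qquad
w_i=\frac1{1+\sum_{l\ne i}x_l},\qquad w_j=x_jw_i .
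\end{equation}
Then $(\theta_i-\theta_j)^2/(2/w_i+2/w_j)$ has the same value for all $j\ne i$. The vector $w^\beta(\theta)$ comes from the unique $y$ with $w_i=\beta$. The vector $w^*(\theta)$ comes from the unique $y$ with $\sum_jx_j^2=1$, and the common value is then the \emph{complexity measure} $\Gamma^*(\theta)$. By the implicit function theorem, all these quantities are smooth in $(\beta,\theta)$.

Next we measure the size of the recent noise. For each arm let $S_{n,i}=\sum_{t\le n}\mathbf 1\{I_t=i\}(Y_t-\mu_i)$. Let $S_{n,0}=\sum_{t\le n}(B_t-\beta)$ under TTEI, and $S_{n,0}=0$ under other rules. With $S_n=(S_{n,0},\dots,S_{n,k})$ and $\eta>0$, define
\[
D_n=\max_{0\le s\le n}\big(\|S_n-S_s\|-\eta(n-s)\big)\ge0 .
\]
This variable has an exponential tail, uniformly in $n$; see \eqref{eq:D}.

We say that a rule \emph{tightly tracks} probability vectors $\hat w_n$ if there are constants $\eta,c,C>0$ and a random time $N$ with finite moments of all orders such that, for all $n\ge N$,
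\begin{equation}\label{eq:tight}
\|\hm_n-\mu\|\le\Delta_{\min}/4,\qquad \uT_n\ge cn,\qquad \|T_n-n\hat w_n\|\le C(1+D_n).
\end{equation}
Where a formula for $\hat w_n$ is undefined, we use the uniform vector. Finally, given a limit $w$, the convergence time of \cite{QKR} is
\[
T^\epsilon=\inf\{t\ge1:\ \|\hm_n-\mu\|\le\epsilon\text{ and }\|T_n/n-w\|\le\epsilon\text{ for all }n\ge t\}.
\]

\begin{theorem}\label{thm:main}
Consider either of the following cases.
\begin{enumerate}
\item The rule is TTEI with $\beta\in(0,1)$, the means are pairwise distinct, $w=w^\beta(\mu)$ and $\hat w_n=w^{T_{n,1}/n}(\hm_n)$.
\item The rule is BTTEI, $\mu\in\Theta_1$ is arbitrary, $w=w^*(\mu)$ and $\hat w_n=w^*(\hm_n)$.
\end{enumerate}
Then the rule tightly tracks $\hat w_n$. Moreover, for every $p\ge1$ there is $C_p<\infty$ such that, for all $\epsilon\in(0,1]$,
\[
\sup_n\E\|T_n-n\hat w_n\|^p\le C_p,\qquad
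0.3\,\epsilon^{-2p}\le\E[(T^\epsilon)^p]\le C_p\,\epsilon^{-2p}.
\]
In case 2, the constants and the moments of $N$ are uniform over compact subsets of $\Theta_1$.
\end{theorem}

The lower bound on $T^\epsilon$ holds for every sampling rule, so the order $\epsilon^{-2}$ cannot be improved. It is the order of the last $\epsilon$-deviation of a sample mean \cite{HF}.

Tied means are a known obstacle in the analysis of top-two rules \cite{Jourdan,ND}. The next result shows that for TTEI the assumption of distinct means cannot be dropped, here or in \cite{QKR}.

\begin{proposition}\label{prop:ties}
If $\mu=(1,0,0)$, then TTEI has $\E[T^\epsilon]=\infty$ for all $\beta\in(0,1)$ and $\epsilon\in(0,1]$.
\end{proposition}

\section{Implied Optimality Results}

The guarantees in this section use only tight tracking of $w^*(\hm_n)$. By Theorem \ref{thm:main}, they apply to BTTEI.

\subsection{Posterior Convergence up to a Constant}

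\begin{theorem}[Posterior Convergence]\label{thm:post}
Consider sampling rules that begin by measuring each arm once, and let $n\ge k$. There is a constant $C$, depending only on $\mu$, such that every such rule satisfies
\[
\E[-\log(1-\alpha_{n,1})]\le n\Gamma^*(\mu)+\tfrac12\log n+C .
\]
If the rule tightly tracks $w^*(\hm_n)$, then for some $C'$ independent of $n$,
\[
\E[-\log(1-\alpha_{n,1})]\ge n\Gamma^*(\mu)+\tfrac12\log n-C' .
\]
\end{theorem}

\subsection{Average Sample Size up to a Constant}

\paragraph{The Stopping Rule.}
For arms $i\ne j$, the generalized likelihood ratio statistic of Chernoff's rule \cite{Chernoff,GK} and the pooled mean are
\[
Z_{n,i,j}=\frac{(\hm_{n,i}-\hm_{n,j})^2}{2(1/T_{n,i}+1/T_{n,j})},\qquad
\bar\mu_{n,i,j}=\frac{T_{n,i}\hm_{n,i}+T_{n,j}\hm_{n,j}}{T_{n,i}+T_{n,j}}.
\]
For $\theta\in\Theta_i$, the pooled mean under the optimal proportions is
\[
m_{ij}(\theta)=\frac{w_i^*(\theta)\theta_i+w_j^*(\theta)\theta_j}{w_i^*(\theta)+w_j^*(\theta)} .
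\]
When $\uT_n\ge1$ and $\hm_n\in\Theta_i$, put $e_{n,i,j}=|\bar\mu_{n,i,j}-m_{ij}(\hm_n)|$ and
\begin{equation}\label{eq:gamma}
\gamma_{n,i,j}=b+\frac{\uT_ne_{n,i,j}^2}{2}+\log\Big(1+\frac{Z_{n,i,j}}{L}\Big)+\Big|\log\frac{\uT_n}{L}\Big|
+\frac k2\log\Big(1+\frac{3000\,n}{\uT_n}\Big)+\log(50k).
\end{equation}
Let $\tau_\delta$ be the first $n$ such that $\uT_n\ge1$ and, for some $i$, we have $\hm_n\in\Theta_i$ and $Z_{n,i,j}\ge\gamma_{n,i,j}$ for all $j\ne i$. The decision is this $i$.

The second term of \eqref{eq:gamma} charges the sampling rule for departing from the optimal allocation. This charge lets us mix over a one-dimensional family of instances, which is where the coefficient $\frac12$ in $b$ comes from.

\begin{proposition}\label{prop:correct}
With any sampling rule, this procedure is $\delta$-correct.
\end{proposition}

\paragraph{Sample Complexity.}
We give the lower bound first.

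\begin{theorem}[Fixed Confidence: Lower Bound]\label{thm:lower}
For every compact $K\subset\Theta$ there is $C_K<\infty$ such that, for all $\delta\le1/e$, every $\delta$-correct procedure satisfies
\[
\int_K\exp\Big(L+\tfrac12\log L-\Gamma^*(\mu)\,\E_\mu[\tau]\Big)\,d\mu\le C_K .
\]
\end{theorem}

\begin{theorem}[Fixed Confidence: Upper Bound]\label{thm:upper}
Fix a sampling rule that does not depend on $\delta$ and that, run without stopping, tightly tracks $w^*(\hm_n)$. There is $C<\infty$ such that, for all $\delta\le1/e$,
\[
\E_\mu[\tau_\delta]\le\frac{\log(1/\delta)+\frac12\log\log(1/\delta)}{\Gamma^*(\mu)}+C .
\]
For BTTEI this holds at every $\mu\in\Theta$, with $C$ uniform on compact sets.
\end{theorem}

Let $K\subset\Theta$ be compact with positive volume. By Jensen's inequality, the two theorems give
\[
\inf_{\delta\text{-correct}}\ \sup_{\mu\in K}\ \Gamma^*(\mu)\,\E_\mu[\tau]
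=\log\frac1\delta+\frac12\log\log\frac1\delta+O(1),
\]
and the same holds with the average over $K$ in place of the supremum. BTTEI attains both values without knowing $K$.

By Markov's inequality, a competing procedure can achieve $\Gamma^*(\mu)\E_\mu[\tau]\le b-x$ only on a subset of $K$ of volume at most $C_Ke^{-x}$. By Fatou's lemma, the instances at which a given family of $\delta$-correct procedures beats BTTEI by a margin tending to infinity as $\delta\to0$ form a null set.

Some exceptional instances must be allowed. For $k=2$, a one-sided sequential probability ratio test on paired differences, tuned to one gap, needs only $L/\Gamma^*+O(1)$ samples at that gap.

\section{Conclusion and Limitations}

Choosing the challenger greedily keeps the evidence against all suboptimal arms equal up to a term of order one. With the balance test, this is enough for optimality up to a bounded number of samples.

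Our results concern independent Gaussian arms with a common known variance. The additive constants depend on $k$ and on the gaps. We have not optimized them and we report no experiments. At moderate $\delta$, the threshold \eqref{eq:gamma} may exceed standard ones. Running it alongside a standard threshold, each at level $\delta/2$, changes only the constant in Theorem \ref{thm:upper}. The best constant term, and the extension to correlated arms, remain open.

\begin{thebibliography}{99}\small
\bibitem{BJA} A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. NeurIPS, 2024. arXiv:2403.09123.
\bibitem{BGK} A. Barrier, A. Garivier, T. Koc\'ak. A non-asymptotic approach to best-arm identification for Gaussian bandits. AISTATS, 2022.
\bibitem{CR} Y. Chen, I. Ryzhov. Complete expected improvement converges to an optimal budget allocation. Adv. Appl. Probab., 2019.
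\bibitem{Chernoff} H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.
\bibitem{DKM} R. Degenne, W. Koolen, P. M\'enard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
\bibitem{GK} A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{GJ} P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.
\bibitem{HF} N. Hjort, G. Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. Ann. Statist., 1992.
\bibitem{JSW} D. Jones, M. Schonlau, W. Welch. Efficient global optimization of expensive black-box functions. J. Global Optim., 1998.
\bibitem{JD} M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. NeurIPS, 2023.
\bibitem{Jourdan} M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top two algorithms revisited. NeurIPS, 2022.
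\bibitem{KK} E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.
\bibitem{Keener} R. Keener. Second order efficiency in the sequential design of experiments. Ann. Statist. 12:510--532, 1984.
\bibitem{LS} T. L. Lai, D. Siegmund. A nonlinear renewal theory with applications to sequential analysis II. Ann. Statist., 1979.
\bibitem{LL} S. Lalley, G. Lorden. A control problem arising in the sequential design of experiments. Ann. Probab., 1986.
\bibitem{ND} N. Nguyen, T. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
\bibitem{Pollak} M. Pollak. Optimality and almost optimality of mixture stopping rules. Ann. Statist. 6:910--916, 1978.
\bibitem{QKR} C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. NIPS, 2017. arXiv:1705.10033.
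\bibitem{Rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. IEEE Trans. Inform. Theory, 1984.
\bibitem{RS} H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Statist., 1970.
\bibitem{Russo} D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
\bibitem{Shang} X. Shang, R. de Heide, E. Kaufmann, P. M\'enard, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.
\bibitem{You} W. You, C. Qin, Z. Wang, S. Yang. Information-directed selection for top-two algorithms. COLT, 2023.
\end{thebibliography}

\appendix

\section{Outline}
\begin{enumerate}
\item Section \ref{sec:notation} fixes notation and records two tail bounds.
\item Section \ref{sec:post} compares the evidence with a walk of constant drift and proves Theorem \ref{thm:post}.
\item Sections \ref{sec:correct}--\ref{sec:upper} prove the three fixed-confidence results.
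\item Section \ref{sec:rules} analyzes the sampling rules and proves Theorem \ref{thm:main} and Proposition \ref{prop:ties}. It does not use Sections \ref{sec:post}--\ref{sec:upper}.
\end{enumerate}

\section{Notation}\label{sec:notation}

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $\delta$, $\epsilon$ or the sample path. For BTTEI they depend only on $k$, a lower bound on $\Delta_{\min}$ and an upper bound on $\Delta_{\max}$. This gives the uniformity claimed in the theorems. For $j\ne1$ we abbreviate
\[
\Gamma=\Gamma^*(\mu),\quad \hD_{n,j}=\hm_{n,1}-\hm_{n,j},\quad Z_{n,j}=Z_{n,1,j},\quad Z_n=\min_{j\ne1}Z_{n,j}.
\]
For $\theta\in\Theta_i$, let $\Lambda_{ij}(\theta)$ be the vector $\theta$ with coordinates $i$ and $j$ both replaced by $m_{ij}(\theta)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The successive rewards of each arm are read from an infinite i.i.d.\ sequence drawn in advance.

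Each coordinate of $S_n$ is a martingale with conditionally $1$-sub-Gaussian increments. So for every finite stopping time $s$,
\begin{equation}\label{eq:max}
\Prob\Big(\max_{t\le h}\|S_{s+t}-S_s\|\ge x\ \Big|\ \F_s\Big)\le2(k+1)e^{-x^2/(2h)}.
\end{equation}
A union bound then gives
\begin{equation}\label{eq:D}
\Prob(D_n>x)\le2(k+1)\sum_{h\ge1}e^{-(x+\eta h)^2/(2h)}\le C_\eta e^{-\eta x}.
\end{equation}

\section{Proof of Theorem \ref{thm:post}}\label{sec:post}

For $j\ne1$ let $\lambda^j=\Lambda_{1j}(\mu)$. Let $\ell_{n,j}$ be the log-likelihood ratio of $\mu$ against $\lambda^j$ on $\F_n$. Put $p_j=2\Gamma/(\mu_j-\lambda^j_j)^2$.

In the notation \eqref{eq:w} for $w^*(\mu)$, we have $(\mu_1-\lambda_1^j)/(\lambda_j^j-\mu_j)=x_j$ and $\sum_jx_j^2=1$. Hence
\[
\sum_{j\ne1}p_j(\mu_i-\lambda_i^j)^2/2=\Gamma\qquad\text{for every arm }i .
\]
Also $\sum_iw_i^*(\mu_i-\lambda^j_i)^2/2=\Gamma$ for every $j$. Averaging the display with weights $w_i^*$ therefore shows that $\sum_jp_j=1$. The display also shows that, under every sampling rule,
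\begin{equation}\label{eq:X}
X_n:=\sum_{j\ne1}p_j\ell_{n,j}=n\Gamma+M_n,\qquad M_n=\sum_{i=1}^k\sum_{j\ne1}p_j(\mu_i-\lambda_i^j)S_{n,i}.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $U_n=\max_{1\le i\le k}S_{n,i}^2/T_{n,i}$. Whenever $\uT_n\ge1$, we have $Z_n\le X_n+U_n$. If \eqref{eq:tight} holds with $\hat w_n=w^*(\hm_n)$, then
\[
ne_{n,1,j}^2\le C(1+D_n),\qquad Z_n\ge X_n-C\big(1+D_n+\|S_n\|^2/n\big).
\]
\end{lemma}

\begin{proof}
Expanding the Gaussian likelihoods gives
\begin{equation}\label{eq:ell}
\ell_{n,j}=Z_{n,j}+\frac{T_{n,1}+T_{n,j}}2\big(\bar\mu_{n,1,j}-m_{1j}(\mu)\big)^2-\frac{S_{n,1}^2}{2T_{n,1}}-\frac{S_{n,j}^2}{2T_{n,j}} .
\end{equation}
Averaging with weights $p_j$ proves the first claim.

Now assume \eqref{eq:tight}. The weights in the pooled means $\bar\mu_{n,1,j}$ and $m_{1j}(\hm_n)$ differ by at most $\min\{1,C(1+D_n)/n\}$. This gives the bound on $ne_{n,1,j}^2$. By smoothness, $|m_{1j}(\hm_n)-m_{1j}(\mu)|\le C\|S_n\|/n$. So \eqref{eq:ell} yields
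\[
\ell_{n,j}\le Z_{n,j}+C(1+D_n+\|S_n\|^2/n).
\]
The function $(s,t)\mapsto st/(s+t)$ is $1$-Lipschitz in each variable. Hence every $Z_{n,j}$ is within $C(1+D_n)$ of $n\Gamma^*(\hm_n)$, and so $Z_{n,j}\le Z_n+C(1+D_n)$. Averaging over $j$ finishes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:post}.}
By the Mills ratio bounds, $-\log\Phi(-\sqrt{2z})=z+\frac12\log(1+z)+O(1)$ uniformly in $z\ge0$.

We always have $1-\alpha_{n,1}\ge\Phi(-\sqrt{2Z_n})$. By Jensen's inequality, the upper bound therefore follows from $\E Z_n\le n\Gamma+C$. To prove this, note that
\[
Z_{n,j}\le\tfrac32\min\{T_{n,1},T_{n,j}\}\Delta_j^2+3U_n.
\]
Let $c=\Gamma/(3\Delta_{\max}^2)$. If $\uT_n\ge cn$, Lemma \ref{lem:walk} gives $Z_n-X_n\le\|S_n\|^2/(cn)$. If $\uT_n<cn$, then
\[
Z_n-X_n\le3U_n+|M_n|-\frac{n\Gamma}2\le\frac{(3U_n+|M_n|)^2}{2n\Gamma}.
\]
Summing over the arms and their possible counts gives $\E U_n^2\le3kn$. Also $\E\|S_n\|^2+\E M_n^2\le Cn$. Since $\E X_n=n\Gamma$, we obtain $\E Z_n\le n\Gamma+C$.

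For the lower bound, let $n\ge N$. Then $1-\alpha_{n,1}\le k\Phi(-\sqrt{2Z_n})$ and $Z_n\ge cn$. By Lemma \ref{lem:walk},
\[
-\log(1-\alpha_{n,1})\ge X_n+\tfrac12\log n-C(1+D_n+\|S_n\|^2/n).
\]
On $\{N>n\}$ the left side is nonnegative, and
$\E[|X_n+\frac12\log n|;N>n]\le Cn\,\Prob(N>n)^{1/2}\le C$.
Taking expectations and using \eqref{eq:D} completes the proof. \qed

\section{Proof of Proposition \ref{prop:correct}}\label{sec:correct}

We first show that an instance can be recovered stably from one nearest alternative and one gap.

\begin{lemma}\label{lem:geom}
Fix $i\ne j$. For all $\theta,\theta'\in\Theta_i$,
\[
\|\theta-\theta'\|\le11\|\Lambda_{ij}(\theta)-\Lambda_{ij}(\theta')\|+4\,|(\theta_i-\theta_j)-(\theta_i'-\theta_j')|.
\]
The map $\theta\mapsto\big((\theta_l)_{l\ne i,j},\,m_{ij}(\theta),\,\theta_i-\theta_j\big)$ is injective on $\Theta_i$, and its Jacobian determinant has absolute value at least $1/6$.
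\end{lemma}

\begin{proof}
Write $g_l=\theta_i-\theta_l$ for $l\neq i$. By \eqref{eq:w}, $m_{ij}(\theta)=\theta_i-a(g)$ with $a(g)=y/g_j$. Differentiating $\sum_l(u_l/(1-u_l))^2=1$ gives $d\log y=2\sum_l\pi_l\,d\log g_l$. Here $\pi$ is the probability vector proportional to $u_l^2/(1-u_l)^3$. Thus
\[
\frac{\partial a}{\partial g_j}=(2\pi_j-1)u_j,\qquad
\frac{\partial a}{\partial g_l}=2\pi_l\sqrt{u_ju_l}\ge0\quad(l\ne j).
\]
Since $x_j\le1$, we have $u_j\le1/2$. Since $x_j^2+x_l^2\le1$ and $x/(1+x)$ is concave and increasing,
\[
2\sqrt{u_ju_l}\le u_j+u_l\le2(\sqrt2-1)<5/6.
\]
Therefore $|\partial a/\partial g_j|\le1/2$ and $\sum_{l\ne j}\partial a/\partial g_l\le5/6$.

Let $\zeta=\|\Lambda_{ij}(\theta)-\Lambda_{ij}(\theta')\|$. Integrating along the segment from $g$ to $g'$ gives
\[
|\theta_i-\theta_i'|\le\zeta+\tfrac56\big(|\theta_i-\theta_i'|+\zeta\big)+\tfrac12|g_j-g_j'|.
\]
So $|\theta_i-\theta_i'|\le11\zeta+3|g_j-g'_j|$, which implies the stated inequality and injectivity.

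In the volume-preserving coordinates $((\theta_l)_{l\ne i,j},\theta_i,g_j)$, the map changes only $\theta_i$. Its determinant is $1-\sum_{l\ne j}\partial a/\partial g_l\ge1/6$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:correct}.}
Let the true mean be $\lambda\in\Theta_j$. We construct a mixture martingale that depends on $\lambda$ and exceeds $1/\delta$ whenever the procedure errs.

For $i\ne j$, $r\in\mathbb Z$ and integers $g\ge1$, put $t_r=2^rL$ and
\[
\Theta^{irg}=\{\theta\in\Theta_i:\ g-1<\sqrt{t_r}\,(\theta_i-\theta_j)\le g\}.
\]
Choose $\theta^{irg}\in\Theta^{irg}$ at which $\|\Lambda_{ij}(\theta)-\lambda\|$ is within $1/(11\sqrt{t_r})$ of its infimum over this set. By Lemma \ref{lem:geom} and the triangle inequality,
\begin{equation}\label{eq:center}
\|\theta-\theta^{irg}\|\le22\|\Lambda_{ij}(\theta)-\lambda\|+5/\sqrt{t_r}\qquad\text{for all }\theta\in\Theta^{irg}.
\end{equation}

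Let $Q_n(\theta)=\frac12\sum_lT_{n,l}(\hm_{n,l}-\theta_l)^2$ and $s_r=t_r/(1500k)$. Let $W_n^{irg}$ be the average of the likelihood ratio $e^{Q_n(\lambda)-Q_n(\theta)}$ over $\theta\sim N(\theta^{irg},s_r^{-1}I)$. Gaussian integration and concavity of the logarithm give
\begin{align}
\log W_n^{irg}&=Q_n(\lambda)-\frac12\sum_l\Big[\frac{s_rT_{n,l}}{s_r+T_{n,l}}(\hm_{n,l}-\theta_l^{irg})^2+\log\Big(1+\frac{T_{n,l}}{s_r}\Big)\Big]\notag\\
&\ge Q_n(\lambda)-\frac{t_r}{3000}\|\hm_n-\theta^{irg}\|^2-\frac k2\log\Big(1+\frac{1500\,n}{t_r}\Big).\label{eq:mix}
\end{align}
The weights $q_g=\sqrt L/\big((\sqrt L+g-1)(\sqrt L+g)\big)$ sum to one. Hence
\[
W_n=\sum_{i,r,g}\frac{2^{-|r|}q_g}{3k}\,W_n^{irg}
\]
is a nonnegative $\Prob_\lambda$-martingale with $W_0\le1$.

Suppose the procedure stops at time $n$ with decision $i\ne j$. Choose $r$ with $\uT_n/2<t_r\le\uT_n$, and then $g$ with $\hm_n\in\Theta^{irg}$. Write $Z=Z_{n,i,j}$.

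Let $\bar\lambda$ be $\hm_n$ with coordinates $i,j$ replaced by $\bar\mu_{n,i,j}$, and put $d=\|\bar\lambda-\lambda\|$. In the Euclidean norm weighted by $T_n$, the point $\bar\lambda$ is the projection of $\hm_n$ onto the half-space $\{\theta_i\le\theta_j\}$. This half-space contains $\lambda$, so
\[
Q_n(\lambda)\ge Z+\uT_nd^2/2 .
\]
Since $\|\Lambda_{ij}(\hm_n)-\bar\lambda\|=e_{n,i,j}$, inequality \eqref{eq:center} gives
\[
\|\hm_n-\theta^{irg}\|^2\le1452\,(d^2+e_{n,i,j}^2)+75/t_r.
\]
Substituting both bounds in \eqref{eq:mix}, we get
\[
\log W_n^{irg}\ge Z-\frac{\uT_ne_{n,i,j}^2}2-\frac1{40}-\frac k2\log\Big(1+\frac{3000\,n}{\uT_n}\Big).
\]

It remains to bound the weights. We have $2^{|r|}\le2\exp|\log(\uT_n/L)|$. Also $\uT_n(\hm_{n,i}-\hm_{n,j})^2\le4Z$, so $g\le2\sqrt Z+1$ and $1/q_g\le8\sqrt L\,(1+Z/L)$. Since $48e^{1/40}<50$, it follows that
\[
\log W_n\ge Z-\gamma_{n,i,j}+L\ge L.
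\]
By Ville's inequality, the probability that this ever happens is at most $\delta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Each set $K\cap\Theta_i$ is compact, so we may assume $K\subset\Theta_1$. Let $G$ bound all gaps on $K$. Constants in this section depend only on $K$. First note that
\begin{equation}\label{eq:null}
\Prob_\lambda(\tau<\infty,\ \hat i=1)\le\delta\qquad\text{for all }\lambda\notin\Theta_1 .
\end{equation}
Indeed, each such $\lambda$ is a limit of points of $\Theta\setminus\Theta_1$, and $\lambda\mapsto\Prob_\lambda(\tau\le n,\hat i=1)$ is continuous for each $n$.

Let $n_0=\lceil L/(2(G+1)^2)\rceil$. For $j\ne1$, let $\tilde\Delta_j$ be the mean of the first $n_0$ rewards of arm $1$ minus the same mean for arm $j$. For $d\in[0,G]$ define
\[
A_j=\{\tau<\infty,\ \hat i=1,\ T_{\tau,1}\ge n_0,\ T_{\tau,j}\ge n_0\},\qquad
F_{j,d}=1+\mathbf 1_{A_j}\exp\big(b-\sqrt L\,|\tilde\Delta_j-d|\big).
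\]
The variable $F_{j,d}$ is $\F_\tau$-measurable. Since $e^b=\sqrt L/\delta$, inequality \eqref{eq:null} gives
\begin{equation}\label{eq:fiber}
\int_0^G\E_\lambda[F_{j,d}]\,dd\le G+2\qquad\text{for all }\lambda\notin\Theta_1 .
\end{equation}

Fix $\mu\in K$ with $\E_\mu\tau<\infty$; other instances contribute nothing to the integral. We show that $A_j$ is likely under $\mu$. For $i\in\{1,j\}$, form $\mu'$ by moving coordinate $i$ of $\mu$ by $G+1$, downward if $i=1$ and upward if $i=j$. Then $\mu'\notin\Theta_1$. The event $\{\tau<\infty,\hat i=1,T_{\tau,i}<n_0\}$ depends on arm $i$ only through its first $n_0-1$ rewards. By Cauchy--Schwarz and \eqref{eq:null}, its $\Prob_\mu$-probability is at most
\[
\big(\delta\, e^{(n_0-1)(G+1)^2}\big)^{1/2}\le\delta^{1/4}.
\]
So $\Prob_\mu(A_j)\ge1-3\delta^{1/4}$. Under $\mu$ we have $\tilde\Delta_j\sim N(\Delta_j,2/n_0)$, and therefore
\[
\E_\mu\log F_{j,\Delta_j}\ge b\,(1-3\delta^{1/4})-\sqrt{2L/n_0}\ge b-C .
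\]

By \eqref{eq:X} and Wald's identity, $\Gamma^*(\mu)\E_\mu\tau=\sum_jp_j\E_\mu\ell_{\tau,j}$. So some $j$ has $\E_\mu\ell_{\tau,j}\le\Gamma^*(\mu)\E_\mu\tau$. For this $j$, a change of measure and Jensen's inequality give
\[
\E_{\Lambda_{1j}(\mu)}[F_{j,\Delta_j}]\ge\E_\mu\big[F_{j,\Delta_j}e^{-\ell_{\tau,j}}\big]\ge\exp\big(b-C-\Gamma^*(\mu)\E_\mu\tau\big).
\]
The integral in the theorem is thus at most
\[
e^C\sum_{j\ne1}\int_K\E_{\Lambda_{1j}(\mu)}[F_{j,\mu_1-\mu_j}]\,d\mu.
\]
In the $j$th term, change variables to $d=\mu_1-\mu_j$ and the $k-1$ free coordinates of $\lambda=\Lambda_{1j}(\mu)$. By Lemma \ref{lem:geom} this costs a factor of at most $6$. The vector $\lambda$ ranges over a bounded set outside $\Theta_1$. Integrating first in $d$ and using \eqref{eq:fiber} completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $\nu_a=\min\{n\ge0:X_n\ge a\}$, which is finite almost surely. For $x\ge0$, let $J(a,x)=\#\{n\ge\nu_a:X_n\le a+x\}$.

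\begin{lemma}\label{lem:occ}
Under any sampling rule, for all $a\in\mathbb R$, $x\ge0$ and $\kappa>0$,
\[
\big(\E J(a,x)^2\big)^{1/2}\le C(1+x),\qquad
\sum_{s\ge0}\E e^{-\kappa|X_s-b|}\le C_\kappa,\qquad
\E\nu_b\le b/\Gamma+C .
\]
\end{lemma}

\begin{proof}
For $h\ge2x/\Gamma$, inequality \eqref{eq:max} gives $\Prob(X_{\nu_a+h}-X_{\nu_a}\le x)\le Ce^{-ch}$. Minkowski's inequality then proves the first bound. In particular, $X$ visits any unit interval at most $C$ times in expectation, which gives the second bound.

The increments of $X$ are conditionally Gaussian with bounded mean and variance. Using $z^+\le e^z$,
\[
\E[X_{\nu_b}-b]=\sum_s\E\big[\mathbf 1\{\nu_b>s\}(X_{s+1}-b)^+\big]\le C\sum_s\E e^{-|X_s-b|}\le C .
\]
Hence $\Gamma\,\E[\nu_b\wedge n]=\E X_{\nu_b\wedge n}\le b+C$ for every $n$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}.}
Let $R_n=1+\|S_n\|^2/n+|\log(n/L)|$. For $n\ge N$ we have $\hm_n\in\Theta_1$, $cn\le\uT_n\le n$ and $Z_{n,j}\le Cn$. If the stopping condition fails at such an $n$, then \eqref{eq:gamma} and Lemma \ref{lem:walk} give $X_n<b+C_1\max\{D_n,R_n\}$ for a constant $C_1$. Therefore
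\[
\tau_\delta\le N+\nu_b+J(b,0)+V_D+V_R,
\]
where
\[
V_D=\#\{n\ge1:b<X_n<b+C_1D_n\},\qquad V_R=\#\{n\ge1:b<X_n<b+C_1R_n\}.
\]
By Lemma \ref{lem:occ}, it suffices to bound $\E V_D$ and $\E V_R$ uniformly in $\delta$.

\emph{The count $V_D$.}
Suppose $n$ is counted, and let $s$ attain the maximum defining $D_n$. Put $h=n-s$ and $U=\|S_n-S_s\|$. Since $D_n>0$, we have $h\ge1$, $U>\eta h$ and $D_n\le U$. Thus
\[
|X_s-b|\le C_1D_n+\Gamma h+CU\le CU,
\]
and so $U\ge x:=\max\{\eta h,c|X_s-b|\}$. For fixed $s$ and $h$, the variable $x$ is $\F_s$-measurable and $x^2/(2h)\ge\eta x/2$. By \eqref{eq:max} and Lemma \ref{lem:occ},
\[
\E V_D\le C\sum_{h\ge1}\sum_{s\ge0}\E e^{-ch-c|X_s-b|}\le C .
\]

\emph{The count $V_R$.}
We split the times into three ranges, using $1\le L\le b\le2L$.
\begin{enumerate}
\item A time $n<b/(2\Gamma)$ is counted only if $M_n\ge b/2$. By \eqref{eq:max}, these times contribute at most $Cbe^{-cb}\le C$.
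\item A time $n>2b/\Gamma$ is counted only if $n\Gamma/2\le|M_n|+C(1+\log n+\|S_n\|^2/n)$. For $n$ above a constant, this forces $\|S_n\|\ge cn$. These times contribute at most $C+\sum_nCe^{-cn}\le C$.
\item Let $R^*$ be the maximum of $R_n$ over $b/(2\Gamma)\le n\le2b/\Gamma$. By \eqref{eq:max}, $\Prob(R^*>x)\le Ce^{-cx}$. At most $J(b,C_1R^*)$ of these times are counted. By Cauchy--Schwarz and Lemma \ref{lem:occ},
\[
\E J(b,C_1R^*)\le\sum_{q\ge1}\big(\E J(b,C_1q)^2\big)^{1/2}\,\Prob(R^*\ge q-1)^{1/2}\le C .
\]
\end{enumerate}
This proves the bound. The statement for BTTEI follows from Theorem \ref{thm:main} after relabeling the arms. \qed

\section{Results specific to TTEI and BTTEI}\label{sec:rules}

Until Section \ref{sec:ties} we work in either case of Theorem \ref{thm:main}. A statement about time $n$ holds \emph{promptly} if it holds for all $n\ge N$, where the random integer $N\ge1$ has finite moments of all orders. This is so if its failure probability decays faster than every power of $n$. Finitely many prompt statements hold promptly together, and we enlarge $N$ as needed. We say that arm $i$ is \emph{chosen at time $t$} if $I_{t+1}=i$.

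We use the function $f(x)=x\Phi(x)+\phi(x)$. An $N(a,s^2)$ variable has expected positive part $sf(a/s)$. For $x\ge0$,
\begin{equation}\label{eq:f}
f(-x)=\phi(x)\int_0^\infty te^{-xt-t^2/2}\,dt\le\phi(x).
\end{equation}

\subsection{Exploration and the Top Two Arms}

\begin{lemma}\label{lem:top}
For each $\eta>0$, promptly $\|\hm_n-\mu\|\le\eta$. There is a constant $c_0$ such that promptly $I_n^{(1)}=1$ and $Z_{n,I_n^{(2)}}\le Z_n+c_0$.
\end{lemma}

\begin{proof}
We first show that $\uT_n\ge\sqrt{n/k}$ promptly. For TTEI with distinct means, \cite[Proposition 2]{QKR} gives this inequality for all $n$ beyond a polynomial in two random variables. By \cite[Lemmas 5 and 6]{QKR}, both variables have finite exponential moments.

For BTTEI, suppose $\uT_n<\sqrt{n/k}\le\sqrt{n/2}$. Then all steps at times in $[n/2,n)$ are forced. Any $k$ consecutive forced steps raise the minimum count, so $\uT_n\ge\lfloor n/(2k)\rfloor$. This is a contradiction for large $n$.

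The claim about $\hm_n$ follows because $2k\sum_{h\ge\sqrt{n/k}}e^{-h\eta^2/2}$ decays faster than every power of $n$.

In particular, promptly $\Delta_{\min}/2\le\hD_{n,j}\le2\Delta_{\max}$ for all $j\ne1$. Then $v_{n,1}\ge\phi(0)/\sqrt n$, while $v_{n,j}\le e^{-c\sqrt n}$ by \eqref{eq:f}. So the leader is promptly arm $1$.

Finally, $v_{n,j,1}=\hD_{n,j}\,\psi(Z_{n,j})$ with $\psi(z)=f(-\sqrt{2z})/\sqrt{2z}$. By \eqref{eq:f}, $e^z\psi(z)$ is decreasing. If $j$ is the challenger and $Z_{n,l}=Z_n$, then
\[
1\le\frac{v_{n,j,1}}{v_{n,l,1}}\le\frac{4\Delta_{\max}}{\Delta_{\min}}\,e^{-(Z_{n,j}-Z_n)}.
\]
So we may take $c_0=\log(4\Delta_{\max}/\Delta_{\min})$.
\end{proof}

Under TTEI, after the time $N$ given by this lemma, arm $1$ is measured exactly when the coin selects the leader. Hence
\begin{equation}\label{eq:coin}
|T_{n,1}-\beta n-S_{n,0}|\le N .
\end{equation}
So for each $\eta>0$, promptly $|T_{n,1}/n-\beta|\le\eta$.

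\subsection{Linear Growth of All Counts}

Let $\rho_n=(\sum_{j\ne1}T_{n,j}^2)^{1/2}$.

\begin{lemma}\label{lem:linear}
There is $c>0$ such that promptly $\uT_n\ge cn$. Under BTTEI, promptly no step is forced and $|T_{n,1}-\rho_n|\le1$.
\end{lemma}

\begin{proof}
We first show that promptly $T_{n,1}\ge cn$ and $T_{n,l}\ge cn$ for some $l\ne1$. Under TTEI this follows from \eqref{eq:coin}. Under BTTEI, consider the last time each arm was chosen. That time either precedes $N$, or is forced, or obeys the balance test with leader $1$. Hence
\[
T_{n,1}\le1+\max\{N,\sqrt n,\rho_n\},\qquad T_{n,j}\le1+\max\{N,\sqrt n,T_{n,1}\}\quad(j\ne1).
\]
The counts sum to $n$, so promptly $T_{n,1}\ge n/k-1$ and $\rho_n\ge n/k-2$, as required.

Let $t<n$ be the last time $l$ was chosen. Then $t\ge T_{t,l}\ge cn-1$. So promptly that step is not forced, $T_{t,1}\ge ct$, and Lemma \ref{lem:top} applies at time $t$. For every $j\ne1$ we get, promptly,
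\[
CT_{n,j}\ge Z_{t,j}\ge Z_{t,l}-c_0\ge c'n.
\]
This proves the first claim, and so forced steps cease promptly.

From then on, under BTTEI, $T_{n,1}-\rho_n$ rises by $1$ when it is nonpositive. When it is positive, it falls by an amount in $[c,1]$, since choosing $j$ raises $\rho_n$ by at least $T_{n,j}/\rho_n\ge c$. Starting at time $N$, it therefore enters $[-1,1]$ within $N/c+1$ steps and stays there.
\end{proof}

\subsection{Equalizing the Evidence}

The next lemma is the core of the analysis. If an arm is neglected for $h$ steps, the evidence against some other arm gains on it by an amount of order $h$. The greedy choice of the challenger rules this out unless the recent noise is also of order $h$.

\begin{lemma}\label{lem:equal}
There is $\eta>0$ such that promptly $\max_{j\ne1}Z_{n,j}-Z_n\le C(1+D_n)$.
\end{lemma}

\begin{proof}
Let $\eta\le\min\{1,\Delta_{\min}/4\}$, to be fixed at the end. Until then, all constants are independent of $\eta$, including those in $O(\cdot)$. Only $N$ depends on $\eta$.

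Fix $j\ne1$. Let $s<n$ be the last time $j$ was chosen, and put
\[
h=n-s,\qquad R=1+D_n+\eta h .
\]
Promptly $s\ge T_{n,j}-1\ge cn$. So we may assume that the conclusions of Lemmas \ref{lem:top} and \ref{lem:linear} hold throughout $[s,n]$, and under TTEI that $|T_{n,1}/n-\beta|\le\eta$. For $t\in[s,n]$, all counts $T_{t,i}$ and all statistics $Z_{t,i}$ then lie in $[cn,Cn]$.

\emph{Step 1: the estimates move little.}
For $t\in[s,n]$ we have $\|S_t-S_s\|\le2D_n+2\eta h$. Therefore
\begin{equation}\label{eq:drift}
|\hm_{t,i}-\hm_{s,i}|=\frac{|S_{t,i}-S_{s,i}-(T_{t,i}-T_{s,i})(\hm_{s,i}-\mu_i)|}{T_{t,i}}\le\frac{CR}n .
\end{equation}

\emph{Step 2: some suboptimal count grows as fast as any count.}
Let $q_i=1-T_{s,i}/T_{n,i}$, and let $l$ maximize $q_i$ over $i\ne1$. We claim that
\begin{equation}\label{eq:q}
q_l\ge q_1-CR/n,\qquad q_l\ge h/n-CR/n .
\end{equation}
Under BTTEI, $\rho_s\ge(1-q_l)\rho_n$. So $T_{s,1}\ge(1-q_l)T_{n,1}-2$, which gives the first inequality.

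Under TTEI, $T_{n,1}-T_{s,1}=\beta h+O(R)$ and $T_{n,1}=\beta n+O(\eta n)$. Hence both $q_1$ and
\[
\frac{\sum_{i\ne1}T_{n,i}q_i}{\sum_{i\ne1}T_{n,i}}=\frac{h-(T_{n,1}-T_{s,1})}{n-T_{n,1}}
\]
equal $h/n+O(R/n)$. The displayed average is at most $q_l$, which again gives the first inequality.

The second inequality follows from the first, because $\sum_iT_{n,i}q_i=h$ implies $\max_iq_i\ge h/n$.

\emph{Step 3: comparing $j$ with $l$.}
Since $q_l\ge q_j>0$, there is a last time $t\in[s,n)$ at which $l$ is chosen. Let $q=1-T_{s,1}/T_{t,1}\in[0,q_1]$. For $i\ne1$ put
\[
H_i=\frac{1/T_{t,1}+1/T_{t,i}}{1/T_{s,1}+1/T_{s,i}},\qquad
\omega_i=\frac{T_{s,1}}{T_{s,1}+T_{s,i}}\in[c,1].
\]
We have $T_{t,j}-T_{s,j}\le1$ and $T_{t,l}=T_{n,l}-1$, so
\[
H_j=1-(1-\omega_j)q+O(1/n),\qquad H_l=1-(1-\omega_l)q-\omega_lq_l+O(1/n).
\]
By \eqref{eq:q}, $q_l-q\ge-CR/n$. Using \eqref{eq:q} once more,
\begin{equation}\label{eq:H}
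H_j-H_l=\omega_jq+\omega_l(q_l-q)+O(1/n)\ge cq_l-\frac{CR}n\ge\frac{ch-CR}n .
\end{equation}

On the other hand, $j$ is the challenger at time $s$ and $l$ is the challenger at time $t$. So $Z_{s,j}\le Z_{s,l}+c_0$ and $Z_{t,l}\le Z_{t,j}+c_0$, and hence
\[
\frac{Z_{s,j}}{Z_{t,j}}\le\frac{Z_{s,l}}{Z_{t,l}}+\frac Cn .
\]
By \eqref{eq:drift}, $Z_{s,i}/Z_{t,i}=(\hD_{s,i}/\hD_{t,i})^2H_i=H_i+O(R/n)$. It follows that $H_j-H_l\le CR/n$.

\emph{Step 4: conclusion.}
Comparing with \eqref{eq:H} gives $h\le C_2(1+D_n+\eta h)$, with $C_2$ independent of $\eta$. Fix $\eta\le1/(2C_2)$. Then $h$ and $R$ are both at most $C(1+D_n)$. By \eqref{eq:drift}, $|Z_{n,i}-Z_{s,i}|\le C(h+R)$ for every $i\ne1$. Since $Z_{s,j}\le Z_s+c_0$, we conclude that $Z_{n,j}\le Z_n+C(1+D_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Tight tracking.}
Lemmas \ref{lem:top} and \ref{lem:linear} give the first two parts of \eqref{eq:tight}. For the third, let $n\ge N$, and for $j\ne1$ put
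\[
r_j=T_{n,j}/T_{n,1},\qquad \hat r_j=\hat w_{n,j}/\hat w_{n,1},\qquad G_j(r)=\hD_{n,j}^2\,\frac r{1+r} .
\]
All these ratios lie in a bounded interval of $[0,\infty)$, on which $c\le G_j'\le C$. By \eqref{eq:w}, the numbers $G_j(\hat r_j)$ have a common value $y$. By Lemma \ref{lem:equal}, the numbers $G_j(r_j)=2Z_{n,j}/T_{n,1}$ differ from each other by at most $C(1+D_n)/n$.

Under TTEI, $\sum_jr_j=\sum_j\hat r_j$. Under BTTEI, $\sum_j\hat r_j^2=1$ and $\sum_jr_j^2=1+O(1/n)$. In both cases some $j$ has $r_j\le\hat r_j+C/n$, and some $j'$ has $r_{j'}\ge\hat r_{j'}-C/n$. So every $G_j(r_j)$ is within $C(1+D_n)/n$ of $y$. Hence $|r_j-\hat r_j|\le C(1+D_n)/n$ for all $j$, and normalizing gives \eqref{eq:tight}.

For $n<N$ the tracking error is at most $N$. Together with \eqref{eq:D}, this bounds $\sup_n\E\|T_n-n\hat w_n\|^p$.

\emph{Upper bound on $T^\epsilon$.}
Let $S_n^*=\max_{t\le n}\|S_t\|$, so that $D_n\le2S_n^*$. For $n\ge N$, combine \eqref{eq:tight}, \eqref{eq:coin} and the smoothness of the optimal proportions to get
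\[
\|\hm_n-\mu\|+\|T_n/n-w\|\le C(N+S_n^*)/n .
\]
Hence $T^\epsilon\le CN/\epsilon+N_\epsilon$, where $N_\epsilon$ is the last $n$ with $S_n^*>c\epsilon n$, or $0$ if there is none. Apply \eqref{eq:max} on the blocks $[2^rx\epsilon^{-2},2^{r+1}x\epsilon^{-2}]$. For $x\ge1$ this gives
\[
\Prob(N_\epsilon\ge x\epsilon^{-2})\le\sum_{r\ge0}Ce^{-c2^rx}\le Ce^{-cx}.
\]
So $\E[(T^\epsilon)^p]\le C_p\epsilon^{-2p}$.

\emph{Lower bound on $T^\epsilon$.}
With probability at least $2\Phi(-1)>0.3$, the mean of the first $\lfloor\epsilon^{-2}\rfloor$ rewards of arm $1$ differs from $\mu_1$ by more than $\epsilon$. If $T^\epsilon\le\lfloor\epsilon^{-2}\rfloor$ on this event, the count of arm $1$ can never equal $\lfloor\epsilon^{-2}\rfloor$. So $T^\epsilon>\epsilon^{-2}$ on this event whenever arm $1$ is measured infinitely often. That holds for our rules, and for every rule whose proportions converge to $w$, which is the class meant in the remark after Theorem \ref{thm:main}. \qed

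\subsection{Proof of Proposition \ref{prop:ties}}\label{sec:ties}

By the law of the iterated logarithm, there is $a>0$ for which the following event has positive probability. For arms $2$ and $3$ and every $h\ge1$, the mean of the first $h$ rewards has absolute value at most $a\sqrt{\log\log(h+e^e)/h}$. Let $a'$ be the supremum of these bounds over $h$.

For large $x$, require also that the first reward of arm $1$ lies in $[-x-1,-x]$, and that $B_1=B_2=B_3=1$. The last condition makes the first three steps measure each arm once. The combined event has probability at least $ce^{-(x+2)^2/2}$.

On this event, suppose $3\le n\le e^{0.6x^2}$ and $T_{n,1}=1$. By \eqref{eq:f}, $v_{n,1}\le e^{-(x-a')^2/2}$. The arm with the largest empirical mean has EI value at least $\phi(0)e^{-0.3x^2}$. So for large $x$ the leader is some $i\in\{2,3\}$.

Let $i'$ be the other arm in $\{2,3\}$, and put $s^2=1/T_{n,2}+1/T_{n,3}$. Then
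\[
v_{n,i',i}\ge s\,f\big(-2a\sqrt{\log\log(n+e^e)}\big)\ge s\,x^{-C}.
\]
If $T_{n,i}=1$, then $s\ge1$ and $v_{n,1,i}\le e^{-(x-a')^2/4}$. If $T_{n,i}\ge2$, then $s\ge e^{-0.3x^2}$ and $v_{n,1,i}\le e^{-(x-a')^2/3}$. In both cases the challenger is $i'$ for large $x$.

By induction, arm $1$ is not measured again up to time $e^{0.6x^2}$, and until then its estimate is wrong by more than $1$. Thus
\[
\E[T^\epsilon]\ge c\exp\big(0.6x^2-(x+2)^2/2\big),
\]
which tends to infinity with $x$. \qed

\end{document}
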